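\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{H\"older Exponents of Norm Retrieval by Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In finite dimensions phase retrieval is always Lipschitz stable. We show that norm retrieval is not, and we classify its optimal H\"older exponents. For real frames the exponent is always $1$. For complex frames, real planes, and real or complex hyperplanes, the exponents which occur are exactly the rationals in $(0,1]$. The least number of subspaces, and the least dimension, needed for a reduced fraction $p/q<1$ have order $\log q$, except for real hyperplanes, where they have order $\log q+q/(q-p)$.
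\end{abstract}
\maketitle

\section{Introduction}

Many instruments record only intensities, and all of them record with some error. Phase retrieval for frames, introduced by Balan, Casazza and Edidin~\cite{BCE}, asks when exact intensities determine a signal. In finite dimensions this also settles the question of errors, because a family which does phase retrieval does it with a Lipschitz bound. See~\cite{BCMN,CCD} for frames and~\cite[Theorem 1.11]{NPSY} for general operator measurements. Even for infinite dimensional subspaces of function spaces, a H\"older bound for phase retrieval implies a Lipschitz bound~\cite{FOPT}.

\textit{Norm retrieval}, introduced in~\cite{BCCJW}, asks only for the norm of the signal. It is the property which passes phase retrieval from subspaces to their orthogonal complements. Characterizations of it were given in~\cite{HF,CGJT,CC}. Casazza, Ghoreishi, Jose and Tremain~\cite{CGJT} found that three hyperplanes can do norm retrieval in every $\RR^N$; a complete proof is in~\cite{TH}. For $N\geq3$ these hyperplanes do not do phase retrieval, and the identity is not in the span of their projections. So there are families doing norm retrieval to which neither of the usual reasons for stability applies.

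This leads to our question: \textit{if the measurements determine the norm, how well do approximate measurements determine it?} We know of no earlier work on it. The \L ojasiewicz inequality gives a H\"older bound, and its effective form~\cite{BM} gives an exponent of at least $C^{-N}$. These general results do not say whether the exponent is ever less than $1$. They also give no bound for a fixed number of subspaces as $N$ grows.

We determine all the optimal exponents. For real frames the exponent is $1$, and we find the best constant. But four planes in $\RR^3$ can have exponent $1/3$. In fact every rational $p/q\in(0,1]$ occurs, and no other number does. For complex frames, real planes and complex hyperplanes, the least number of subspaces and the least dimension needed for a reduced fraction $p/q<1$ both have order $\log q$. Real hyperplanes meet a further obstruction near $1$, and for them the order is $\log q+q/(q-p)$. It follows that the worst exponent for $M$ subspaces in dimension $N$ is $2^{-\Theta(\min(M,N))}$.

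Section~\ref{s:prelim} defines the exponent and lists the results we quote. Section~\ref{s:begin} treats real frames and gives an example in the least possible dimension. Section~\ref{s:size} proves the restrictions which the size of a family places on its exponent. Section~\ref{s:class} gives the constructions and the classification.

\section{Preliminaries}\label{s:prelim}

We write $\HH^N$ for $\RR^N$ or $\CC^N$, with inner product linear in the first variable, and $[M]=\{1,\dots,M\}$. A \textbf{frame} is a finite spanning family of nonzero vectors, and we identify it with the family of lines they span. Let $\{W_i\}_{i=1}^M$ be subspaces of $\HH^N$ with orthogonal projections $P_i$. For $x,y\in\HH^N$ we always put $u=x+y$, $v=x-y$ and
\begin{align*}
\delta&=\|x\|^2-\|y\|^2=\re\ip{u,v},\\
\eps&=\max_i\big|\|P_ix\|^2-\|P_iy\|^2\big|=\max_i|\re\ip{P_iu,v}|.
\end{align*}

\begin{definition}
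The family does \textbf{norm retrieval} if $\eps=0$ implies $\delta=0$. Its \textbf{exponent} is then the supremum $\alpha$ of the numbers $\beta\ge 0$ for which there is a $C$ with $|\delta|\leq C\eps^\beta$ whenever $\|x\|,\|y\|\leq1$.
\end{definition}

Taking $y=0$ shows that $\alpha\leq1$. Theorem~\ref{T:denominator} will show that the supremum is attained. By homogeneity in $u$ and in $v$, we then have
\begin{equation}\label{E:hom}
|\delta|\leq C(\|u\|\|v\|)^{1-\alpha}\eps^\alpha\quad\mbox{for all }u,v.
\end{equation}
If $I=\sum a_iP_i$, then clearly $\alpha=1$. The same holds if the family does phase retrieval, by the Lipschitz bound quoted above.

We write $u(\phi)=\ip{\phi,u}$, which is linear in $\phi$. To a pair $x,y$ we attach the Hermitian form
\[
X(\phi,\psi)=x(\phi)\overline{x(\psi)}-y(\phi)\overline{y(\psi)}
=\tfrac12\big(u(\phi)\overline{v(\psi)}+v(\phi)\overline{u(\psi)}\big),
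\]
and we put $X(\phi)=X(\phi,\phi)=\re\big(u(\phi)\overline{v(\phi)}\big)$. On any subspace, $X$ has at most one positive and at most one negative eigenvalue. If $\|\phi\|=1$, then $\|Px\|^2-\|Py\|^2$ equals $X(\phi)$ for the line through $\phi$, and equals $\delta-X(\phi)$ for the hyperplane $\phi^\perp$.

In counts of vectors, equations, variables and dimensions, the constants in $O(\cdot)$ are absolute. Elsewhere they may depend on the fixed family or system under discussion.

We use two standard facts about semialgebraic sets~\cite{BPR,vdD}. First, from a semialgebraic family of nonempty sets one can choose a point semialgebraically. Second, a semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic to $ct^\nu$ as $t\to0$, with $c\neq0$ and $\nu$ rational. We also need the following case of effective quantifier elimination.

\begin{theorem}[{\cite[Theorem 14.16]{BPR}}]\label{T:QE}
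There is an absolute constant $C$ with the following property. If $S\subset\RR^2\times\RR^k$, $k\geq 1$, is a Boolean combination of sign conditions on finitely many polynomials of degree at most $2$, then its projection to $\RR^2$ is a Boolean combination of sign conditions on finitely many polynomials of degree at most $C^k$.
\end{theorem}

\section{Beginnings of Stability}\label{s:begin}

We start with real frames. Call $w\neq0$ \textbf{elementary} for a frame if the frame vectors orthogonal to $w$ span $w^\perp$. Up to scalars there are finitely many such $w$. The decomposition used below goes back to Rockafellar~\cite{R}.

\begin{theorem}\label{T:real}
A frame $\{\phi_i\}_{i=1}^M$ which does norm retrieval in $\RR^N$ has exponent $1$. More precisely, the best constant in
\[
\big|\|x\|^2-\|y\|^2\big|\leq\Gamma\sum_{i=1}^M\big|\ip{x,\phi_i}^2-\ip{y,\phi_i}^2\big|
\]
is the maximum, over elementary $w$, of
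\[
\gamma(w)=\min\Big\{\max_i|c_i|:\ w=\sum_{i=1}^Mc_i\ip{w,\phi_i}\phi_i\Big\}.
\]
\end{theorem}

\begin{proof}
The inequality says that $|\ip{u,v}|\leq\Gamma\sum_i|u(\phi_i)v(\phi_i)|$. By norm retrieval, a vector orthogonal to every $w(\phi_i)\phi_i$ is orthogonal to $w$. So $\gamma(w)$ is finite. By duality, it is the best constant in the inequality for the fixed vector $u=w$. Hence $\Gamma$ is at least the stated maximum, which we call $\Gamma_0$.

Given $u$, choose signs $\sigma_i$ with $\sigma_iu(\phi_i)\geq0$. The polyhedral cone $\{w:\sigma_iw(\phi_i)\geq0\mbox{ for all }i\}$ contains no line, and its extreme rays are spanned by elementary vectors. So $u=\sum_kw_k$, where the $w_k$ are elementary and $\sum_k|w_k(\phi_i)|=|u(\phi_i)|$ for every $i$. Therefore
\[
|\ip{u,v}|\leq\Gamma_0\sum_k\sum_i|w_k(\phi_i)v(\phi_i)|=\Gamma_0\sum_i|u(\phi_i)v(\phi_i)|.\qedhere
\]
\end{proof}

\begin{proposition}
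Subspaces which do norm retrieval in $\HH^2$ have exponent $1$.
\end{proposition}

\begin{proof}
It is enough to show that $I$ is in the real span of the $P_i$. If it is not, there is a self-adjoint $Y$ with $\tr Y\neq0$ and $\tr(P_iY)=0$ for all $i$. Some $P_i$ is nonzero, so $Y$ is not definite. Hence $Y=xx^*-yy^*$ for some $x,y$, which contradicts norm retrieval.
\end{proof}

In dimension three the Lipschitz bound can fail.

\begin{example}\label{Ex:four}
The four planes in $\RR^3$ with normals
\[
(0,1,1),\qquad(0,1,-1),\qquad(1,0,1),\qquad(1,0,2)
\]
do norm retrieval with exponent $1/3$.

To see this, put
\[
Y(t,s,r)=\begin{pmatrix}-t&s&3t/2\\ s&2t&0\\ 3t/2&0&r\end{pmatrix},
\qquad\det Y=-\tfrac92t^3-r(s^2+2t^2).
\]
The four normals give $X(\phi)=\delta\|\phi\|^2+O(\eps)$, and $\tr X=\delta$. Solving these five linear equations gives $X=Y(\delta,X_{12},0)+O(\eps)$. Since $\det X=0$, we get $\delta^3=O(\eps)$ on the unit ball.

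Conversely, let $r=-9t^3/(2+4t^2)$. Then $Y(t,1,r)$ is singular and its upper left $2\times2$ block is indefinite. So it equals $xx^T-yy^T$, with $x,y$ bounded as $t\to0$. Here $\delta=t+r$. The differences of the measurements are linear in $Y$ and vanish when $r=0$, so $\eps=O(t^3)$.
\end{example}

\section{The Exponent and the Size of the Family}\label{s:size}

Throughout this section $n=\min(M,N)$. Passing from quantifier elimination to an exponent is standard; see~\cite{BM}. The additional step in the next proof is to use bilinearity to remove the dependence on $N$.

\begin{theorem}\label{T:denominator}
There is an absolute constant $C_0$ such that the following holds. If $M$ subspaces of $\HH^N$ do norm retrieval, then their exponent is attained, and it is a rational number in $(0,1]$ with denominator at most $C_0^{\,n}$.
\end{theorem}

\begin{proof}
Identify $\HH^N$ with $\RR^d$, $d\leq2N$, with standard basis $\{e_j\}$. Let $b=(b_0,\dots,b_M)$ be the real bilinear map with $b_0(u,v)=\re\ip{u,v}$ and $b_i(u,v)=\re\ip{P_iu,v}$. Put
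\[
\Sigma=\big\{(s,b_0(u,v)):\ \|u\|_1,\|v\|_1\leq1,\ |b_i(u,v)|\leq s\mbox{ for }i\in[M]\big\},
\]
and $\omega(s)=\max\{z:(s,z)\in\Sigma\}$. This function is semialgebraic and positive for $s>0$. By compactness and norm retrieval it tends to $0$ with $s$. So $\omega(s)\sim cs^\alpha$ for a rational $\alpha>0$. By homogeneity, $\alpha$ is the exponent of the family, and it is attained.

If $\|v\|_1\leq1$, then $b(u,v)$ lies in the convex hull of the points $\pm b(u,e_j)\in\RR^{M+1}$. By Carath\'eodory's theorem, we can replace $v$ by a vector of the $\ell_1$ ball with at most $M+2$ nonzero coordinates without changing $b(u,v)$. We can then do the same for $u$. Since $\min(M+2,2N)\leq3n$, the set $\Sigma$ is a finite union of projections of subsets of $\RR^2\times\RR^{6n}$, each defined by polynomials of degree at most $2$.

By Theorem~\ref{T:QE}, $\Sigma$ is defined by sign conditions on finitely many nonzero polynomials of degree at most $C^{6n}$. At each boundary point of $\Sigma$ one of them vanishes. Since $\omega$ is semialgebraic, one of them, say $F$, satisfies $F(s,\omega(s))=0$ for all small $s>0$. The terms of least order in this identity must cancel. So $F$ has two different monomials $s^iz^j$ and $s^{i'}z^{j'}$ with $i+\alpha j=i'+\alpha j'$. The denominator of $\alpha$ divides $j-j'\neq0$, so it is at most $C^{6n}$.
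\end{proof}

This theorem allows exponents which are exponentially close to $1$. We now show that real hyperplanes cannot have them. We need a lemma.

\begin{lemma}\label{L:round}
Let $\lambda_1<\dots<\lambda_r$, and let $\mathcal E$ be a set of pairs $(k,l)$ with $1\leq k<l\leq r$. Suppose that $\lambda_l-\lambda_k$ attains its maximum over $\mathcal E$ only at $(k_0,l_0)$. Then there are integers $\mu_1<\dots<\mu_r$ such that $\mu_r-\mu_1\leq4r-1$, $L:=\mu_{l_0}-\mu_{k_0}\geq3$, and $\mu_l-\mu_k\leq L-3$ for all other $(k,l)\in\mathcal E$.
\end{lemma}

\begin{proof}
Scale so that the maximum is $1$. Let $g$ be an increasing bijection from $\{\lambda_1,\dots,\lambda_r\}+\mathbb Z$ onto $\mathbb Z$. Then $g(s+1)=g(s)+m$ for a fixed $m\in[r]$. The integers $\mu_k=3g(\lambda_k)$ satisfy the last two conditions with $L=3m$. Now reduce to $1$ every gap $\mu_{k+1}-\mu_k$ with $k<k_0$ or $k\geq l_0$. This keeps $L$, increases no difference, and gives $\mu_r-\mu_1\leq3m+r-1$.
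\end{proof}

\begin{theorem}\label{T:gap}
If $M$ hyperplanes of $\RR^N$ do norm retrieval with exponent $\alpha<1$, then $\alpha\leq1-\frac1{4n}$.
\end{theorem}

\begin{proof}
Let $\phi_i$ be unit normals. Since $\alpha<1$, the ratio $|\delta|/\eps$ is unbounded. So we can choose $u_t,v_t$, semialgebraic in $t\in(0,1)$, with
\[
\ip{u_t,v_t}=1,\qquad|u_t(\phi_i)v_t(\phi_i)-1|<t\quad\mbox{for all }i.
\]
Then $u_t(\phi_i)\sim c_it^{\nu_i}$ and $v_t(\phi_i)\sim c_i^{-1}t^{-\nu_i}$, with $c_i\neq0$. Let $\lambda_1<\dots<\lambda_r$ be the distinct values of the $\nu_i$. We will split $u_t$ and $v_t$ according to these scales and then change the scales.

\textit{Step 1: splitting.} Put
\[
U_k=\spn\{\phi_i:\nu_i\geq\lambda_k\},\qquad V_k=\spn\{\phi_i:\nu_i\leq\lambda_k\},
\]
with $U_{r+1}=V_0=\{0\}$, and let $E_k=U_k\ominus U_{k+1}$ and $F_k=V_k\ominus V_{k-1}$. The projection of $u_t$ onto $U_k$ is $O(t^{\lambda_k})$. So its projection onto $E_k$ is $t^{\lambda_k}a_k(t)$, where $a_k(t)$ is bounded and semialgebraic, and therefore has a limit $a_k$ as $t\to0$. In the same way, the projection of $v_t$ onto $F_k$ is $t^{-\lambda_k}b_k(t)$, with $b_k(t)\to b_k$.

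If $\nu_i=\lambda_k$, then $\phi_i\perp E_j$ for $j<k$ and $\phi_i\perp F_j$ for $j>k$. It follows that $\ip{\phi_i,a_k}=c_i$ and $\ip{\phi_i,b_k}=c_i^{-1}$. In particular every $E_k$ is nonzero, so $r\leq n$.

\textit{Step 2: new scales.} For small $\eta>0$, consider
\[
u=\sum_k\eta^{\mu_k}a_k',\qquad v=\sum_k\eta^{-\mu_k}b_k'.
\]
The parameters range over the convex set given by
\begin{gather*}
\mu\in\RR^r,\qquad\mu_{k+1}-\mu_k\geq1,\qquad\mu_r-\mu_1\leq4r-1,\\
a_k'\in E_k,\qquad b_k'\in F_k,\qquad\|a_k'-a_k\|\leq\eta,\qquad\|b_k'-b_k\|\leq\eta.
\end{gather*}
By Step 1 we have, uniformly on this set,
\begin{equation}\label{E:model}
u(\phi_i)v(\phi_i)=1+O(\eta),\qquad\|u\|\|v\|=O(\eta^{1-4r}).
\end{equation}
It is enough to find, for every small $\eta$, vectors which satisfy \eqref{E:model} and $\ip{u,v}=1+O(\eta)$. For then $\eps=O(\eta)$, and \eqref{E:hom} gives $\alpha\leq(4r-1)(1-\alpha)$, that is, $\alpha\leq1-\frac1{4r}$.

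\textit{Step 3: the inner product.} Suppose first that a unit vector $w$ is orthogonal to every $\phi_i$. Take $\mu_k=k-1$, and replace $u,v$ by $u+w$ and $v+(1-\ip{u,v})w$. This keeps \eqref{E:model} and makes the inner product $1$.

So assume that the $\phi_i$ span $\RR^N$. Then
\begin{equation}\label{E:sum}
1=\sum_{k,l}t^{\lambda_k-\lambda_l}\ip{a_k(t),b_l(t)},\qquad
\ip{u,v}=\sum_{k,l}\eta^{\mu_k-\mu_l}\ip{a_k',b_l'}.
\end{equation}
Let $\mathcal E$ be the set of pairs $k<l$ for which $E_k$ is not orthogonal to $F_l$. If $\mathcal E$ is empty, the first identity gives $\sum_k\ip{a_k,b_k}=1$, and the second gives $\ip{u,v}=1+O(\eta)$.

Otherwise let $\mathcal D\subset\mathcal E$ be the set where $\lambda_l-\lambda_k$ is largest. The first identity gives $\sum_{(k,l)\in\mathcal D}\ip{a_k,b_l}=0$. Fix a sign $\sigma$, and choose $(k,l)\in\mathcal D$ with $\sigma\ip{a_k,b_l}\geq0$. Choose unit vectors $e\in E_k$ and $f\in F_l$ with $c:=\sigma\ip{e,f}>0$. By averaging, one of the two choices $(a_k',b_l')=(a_k,b_l)\pm\eta(e,f)$ has $\sigma\ip{a_k',b_l'}\geq c\eta^2$.

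Decreasing $\lambda_k$ and increasing $\lambda_l$ by the same small amount makes $(k,l)$ the only maximizer in $\mathcal E$. Apply Lemma~\ref{L:round} to these perturbed numbers. For the resulting $\mu$, the second identity in \eqref{E:sum} gives
\[
\sigma\ip{u,v}\geq c\eta^{2-L}-O(\eta^{3-L}),
\]
which tends to infinity as $\eta\to0$. This holds for both signs $\sigma$. So for small $\eta$, the continuous function $\ip{u,v}$ takes values on both sides of $1$ on our convex set, and hence takes the value $1$.
\end{proof}

\section{Classification of the Exponents}\label{s:class}

We now show that, up to absolute constants, Section~\ref{s:size} contains all the restrictions. Fix integers $0<p<q$. The first lemma is the dyadic device used to represent geometric means by second order cones~\cite{BN}.

\begin{lemma}\label{L:tower}
There are $O(\log q)$ triples $s'\leq s\leq s''$ in $[0,q]$ with $2s=s'+s''$, whose entries include $0,p,q$, and which have the following property. If positive numbers $w_s$ satisfy $w_s^2\leq Kw_{s'}w_{s''}$ for every triple, then
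\[
w_p\leq K'w_0^{1-p/q}w_q^{p/q},
\]
where $K'$ depends only on $K,p,q$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log_2q\rceil$. List $q-p$ zeros, then $2^k-q$ copies of $p$, then $p$ copies of $q$. The list has length $2^k$ and mean $p$. Halve it repeatedly. For each nonconstant block take the triple formed by the means of its left half, of the block, and of its right half. There are at most two nonconstant blocks of each length. Applying the hypothesis from the whole list downwards gives $w_p^{2^k}\leq K''w_0^{q-p}w_p^{2^k-q}w_q^p$, which is the claim.
\end{proof}

Next we force these inequalities by rank one measurements. We write $X_t$ for the form attached to $u_t,v_t$.

\begin{lemma}\label{L:core}
There are $d,m=O(\log q)$, a frame $\{\phi_i\}_{i=1}^m$ for $\CC^d$, orthonormal vectors $e_0,f_0$, and bounded families $u_t,v_t\in\CC^d$, $0<t<1$, such that:
\begin{enumerate}
\item $X(e_0,f_0)=O\big(\max_i|X(\phi_i)|^{p/q}\big)$ for $x,y$ in a bounded set;
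\item $u_t(e_0)\overline{v_t(f_0)}=t^p$ and $u_t(f_0)=v_t(e_0)=0$;
\item $X_t(\phi_i)=0$ for $i<m$, while $u_t(\phi_m)=t^q$ and $v_t(\phi_m)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an orthonormal basis with four vectors $e_1,e_2,f_1,f_2$ for each triple of Lemma~\ref{L:tower}, and two more vectors $e_*,f_*$. Let $u_t$ vanish on all the $f$'s and $v_t$ on all the $e$'s, and put
\begin{gather*}
u_t(e_1)=t^{s'},\quad u_t(e_2)=t^s,\quad v_t(f_1)=1,\quad v_t(f_2)=t^{s-s'},\\
u_t(e_*)=t^q,\quad v_t(f_*)=1.
\end{gather*}
Label the pairs $(e_1,f_1),(e_1,f_2),(e_2,f_1),(e_2,f_2)$ of each triple by $s',s,s,s''$, and label $(e_*,f_*)$ by $q$. Thus a pair $(e,f)$ with label $s$ has $u_t(e)v_t(f)=t^s$. Fix one representative pair for each label, and let $(e_0,f_0)$ be the one for $p$. The frame consists of:
\begin{itemize}
\item[(a)] $e_*$, $f_*$ and, for each triple, $e_1$, $e_2$, $e_1+e_2$, $e_1+\ii e_2$, $f_1$, $f_2$, $f_1+f_2$, $f_1+\ii f_2$;
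\item[(b)] $e\pm\ii f$ for each labelled pair $(e,f)$;
\item[(c)] $(e+\zeta e')\pm(f-\zeta f')$ for $\zeta=\pm\ii$ and each labelled pair $(e,f)$, where $(e',f')$ is the representative of its label;
\item[(d)] $\phi_m=e_*+f_*$.
\end{itemize}
Clearly $X_t$ vanishes on (a) and (b). On (c) it equals $\pm\big(u_t(e)v_t(f)-u_t(e')v_t(f')\big)=0$. This proves (2) and (3).

For (1), let $\rho$ be any positive upper bound for the $|X(\phi_i)|$, with $\rho=O(1)$. We use $X(A+B)-X(A-B)=4\re X(A,B)$. From (b) we get $\im X(e,f)=O(\rho)$. From (c), after adding the two values of $\zeta$, we get $\re X(e,f)-\re X(e',f')=O(\rho)$. So there are real numbers $z_s$ with $X(e,f)=z_s+O(\rho)$ for each pair with label $s$. By (a) and (d), $z_q=O(\rho)$.

Fix a triple. By (a), the matrix of $X$ on $e_1,e_2,f_1,f_2$ has the form
\[
\begin{pmatrix}O(\rho)&Z\\ Z^*&O(\rho)\end{pmatrix},\qquad
Z=\begin{pmatrix}z_{s'}&z_s\\ z_s&z_{s''}\end{pmatrix}+O(\rho).
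\]
This matrix is singular. Each term of its determinant uses equally many entries from the two diagonal blocks, so $|\det Z|^2=O(\rho^2\|Z\|^2+\rho^4)$. With $w_s=|z_s|+\rho$, this gives
\[
w_s^2=O\big(w_{s'}w_{s''}+\rho(w_{s'}+w_s+w_{s''})\big).
\]
Since $\rho\leq\min(w_{s'},w_{s''})$, it follows that $w_s^2=O(w_{s'}w_{s''})$. Now $w_0=O(1)$ and $w_q=O(\rho)$, so Lemma~\ref{L:tower} gives $w_p=O(\rho^{p/q})$. Let $\rho$ decrease to $\max_i|X(\phi_i)|$.
\end{proof}

\begin{proposition}\label{P:frames}
There is a complex frame with $O(\log q)$ vectors which does norm retrieval with exponent $p/q$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{L:core}. For small $c>0$, the form
\[
Q(x)=\sum_i|x(\phi_i)|^2+c\re\big(x(e_0)\overline{x(f_0)}\big)
\]
is positive definite, so $Q(x)=\|Tx\|^2$ for an invertible $T$. Put $\psi_i=(T^*)^{-1}\phi_i$. Then $\ip{\psi_i,Tx}=\ip{\phi_i,x}$ and
\[
\|Tx\|^2-\|Ty\|^2=\sum_iX(\phi_i)+c\re X(e_0,f_0).
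\]
By (1), the frame $\{\psi_i\}$ does norm retrieval with exponent at least $p/q$. By (2) and (3), the vectors $Tu_t,Tv_t$ give $\delta=t^q+ct^p/2$ and $\eps=O(t^q)$. So the exponent is $p/q$.
\end{proof}

For hyperplanes we cannot change the inner product in this way, since it occurs in every measurement. Instead we extend the idea behind the three hyperplanes of~\cite{CGJT}. There, equal measurements force $X$ to be $\delta$ times a definite form on a plane, which is impossible unless $\delta=0$. In the next lemma, the signature of $X$ forces it to be $\delta$ times an indefinite form of our choice.

\begin{lemma}\label{L:rigid}
Let $0<\alpha<1$, and let $(e_j,f_j)$, $j\in[m]$, be pairs of linearly independent vectors in $\HH^d$. For $u,v\in\HH^d$ and $\theta\in\RR$, put
\[
\rho=\max_j\big(|X(e_j)|+|X(f_j)|+|2X(e_j,f_j)-\theta|\big).
\]
Suppose that:
\begin{enumerate}
\item $\theta=O(\rho^\alpha)$ when $u,v,\theta$ range over a bounded set;
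\item for each small $\theta>0$ there are $u,v=O(1)$ with $\rho=O(\theta^{1/\alpha})$.
\end{enumerate}
Then for every $N\geq d+2$, some family of at most $9m$ hyperplanes of $\HH^N$ does norm retrieval with exponent $\alpha$.
\end{lemma}

\begin{proof}
Choose orthonormal $g,h\perp\HH^d$. On $E_j=\spn\{e_j,f_j,g\}$ define the form $H_j(\lambda e_j+\mu f_j+\gamma g)=\re(\lambda\bar\mu)$. Fix $\kappa$ so large that each $G_j=\kappa H_j-\|\cdot\|^2$ has one positive and two negative eigenvalues.

A Hermitian form $Y$ on $E_j$ which vanishes on the zero set of $G_j$ is a multiple of $G_j$. Indeed, take coordinates with $G_j=|z_0|^2-|z_1|^2-|z_2|^2$, and compare the values of $Y$ at $(1,\pm w)$ for unit $w\in\HH^2$. The Hermitian forms on $E_j$ have real dimension at most $9$, so at most nine unit vectors in the zero set suffice for this conclusion. Take the hyperplanes orthogonal to these vectors, for all $j$.

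Let $x,y$ be in the unit ball. The form $X-\delta\|\cdot\|^2$ is at most $\eps$ in modulus at the chosen vectors. So on $E_j$ it equals $c_jG_j+O(\eps)$ for some real $c_j$. That is,
\[
X|_{E_j}=c_j\kappa H_j+(\delta-c_j)\|\cdot\|^2+O(\eps).
\]
Both $X|_{E_j}$ and $c_j\kappa H_j$ have middle eigenvalue $0$. By Weyl's inequality, $\delta-c_j=O(\eps)$. Hence $X|_{E_j}=\kappa\delta H_j+O(\eps)$. Applying (1) to $\theta=\kappa\delta$ and the projections of $u,v$ onto $\HH^d$ gives $\delta=O(\eps^\alpha)$.

Conversely, take $u,v$ from (2). With $A$ a large constant, replace them by
\[
u+Ah,\qquad v+A^{-1}\big(\theta/\kappa-\re\ip{u,v}\big)h.
\]
Now $\delta=\theta/\kappa$ and $X|_{E_j}=\theta H_j+O(\theta^{1/\alpha})$. Each chosen $\phi\in E_j$ has $H_j(\phi)=1/\kappa$, so $\eps=O(\theta^{1/\alpha})$. Thus the exponent is $\alpha$.
\end{proof}

\begin{proposition}\label{P:chyper}
There are $O(\log q)$ hyperplanes in a complex space of dimension $O(\log q)$ which do norm retrieval with exponent $p/q$.
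\end{proposition}

\begin{proof}
Start from Lemma~\ref{L:core}, and adjoin orthonormal basis vectors $\psi_i,\chi_{i0},\chi_{i1},\chi_{i2}$ for $i\in[m]$. We apply Lemma~\ref{L:rigid} to the pairs
\[
(e_0,f_0),\qquad(\psi_i+k\phi_i,\chi_{ik}),\quad i\in[m],\ k=0,1,2.
\]
We have $2X(\phi_i)=X(\psi_i+2\phi_i)-2X(\psi_i+\phi_i)+X(\psi_i)=O(\rho)$. Hence $\theta=2X(e_0,f_0)+O(\rho)=O(\rho^{p/q})$, which is condition (1).

For (2), let $\theta=t^p$. By Lemma~\ref{L:core}(3) we can write
\[
(u_t(\phi_i),v_t(\phi_i))=r_i(a_i,b_i)+O(t^q),
\]
where $r_i\geq0$ is bounded, $|a_i|^2+|b_i|^2=1$ and $\re(a_i\bar b_i)=0$. Extend $(u_t,v_t)$ by the values $(a_i,b_i)$ on $\psi_i$ and $\theta(b_i,a_i)/(1+kr_i)$ on $\chi_{ik}$. The extended vectors are bounded, and substitution gives $\rho=O(t^q)$.
\end{proof}

For real hyperplanes we need another way to compute with such pairs. An \textbf{inversion system} is a list of equations $\ip{e_j,a}\ip{f_j,b}=1$ in unknown vectors $a\in\RR^{d_1}$ and $b\in\RR^{d_2}$. Its \textbf{size} is $d_1+d_2$ plus the number of equations. An \textbf{$\eta$-solution} satisfies each equation with error at most $\eta$. It is \textbf{positive} if all the factors $\ip{e_j,a}$ and $\ip{f_j,b}$ are positive.

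Multiplication can be expressed by addition and inversion. This is Hua's identity, which is used in a similar way in~\cite{AAM}. Chains of powers are the usual source of extreme \L ojasiewicz exponents; see~\cite[Example 1]{BM}. We combine the two ideas, taking care to control unbounded solutions as well.

\begin{lemma}\label{L:inv}
Let $\beta>0$ be rational, with denominator at most $q$. There are an inversion system of size $O(\beta+\log q)$ and $c>0$ such that, for all small $\eta>0$:
\begin{enumerate}
\item every $\eta$-solution has $\|a\|\|b\|\geq c\eta^{-\beta}$;
\item there is a positive $\eta$-solution with $a=O(1)$ and $b=O(\eta^{-\beta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For linear forms $R,S,T$ in the $a$-variables, let $G(R,S,T)$ denote the equations
\[
(R+S)b'=1,\qquad(S+T)b''=1,\qquad S(b'+b'')=1,
\]
where $b',b''$ are new $b$-variables. Multiplying the third by $(R+S)(S+T)$ shows that an $\eta$-solution has
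\begin{equation}\label{E:gadget}
S^2-RT=O\big(\eta(R^2+S^2+T^2)\big).
\end{equation}
Conversely, if $R,S,T>0$ and $S^2=RT$, there is an exact solution with $0<b',b''\leq1/S$.

\textit{One stage.} Let $1\leq k\leq l$ be integers. By binary powering and $2zz'=(z+z')^2-z^2-z'^2$, we can compute $\tau^k$ and $\tau^l$ from $\tau$ with $r=O(\log 2l)$ squarings. That is, there are polynomials $g_0=\tau,g_1,\dots,g_r$ and linear forms $\ell_j,\ell,\ell'$ with
\[
g_j=\ell_j(g_0,\dots,g_{j-1})^2,\qquad\tau^k=\ell(g),\qquad\tau^l=\ell'(g).
\]
The input of the stage is a linear form $w$ in the $a$-variables. Introduce $a$-variables $z_j,z_j^*$ for $0\leq j\leq r$, and a $b$-variable $b_0$. Impose
\begin{gather*}
G(w-z_j,\ z_j^*,\ w+z_j),\qquad0\leq j\leq r,\\
G(w,\ w+\ell_j(z),\ w+2\ell_j(z)+z_j),\qquad1\leq j\leq r,\\
wb_0=1,\qquad(w+\ell'(z))b_0=1.
\end{gather*}
The output is the linear form $w'=\ell(z)$.

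Take an $\eta$-solution with $\eta$ small. By the last line, $w\neq0$ and $\ell'(z)/w=O(\eta)$. By \eqref{E:gadget}, the first line gives
\[
z_j^2+z_j^{*2}-w^2=O\big(\eta(w^2+z_j^2+z_j^{*2})\big),
\]
so $z_j=O(|w|)$. The second line then gives $\ell_j(z)^2-wz_j=O(\eta w^2)$. Put $\tau=z_0/w$. By induction, $z_j/w=g_j(\tau)+O(\eta)$. Hence $\tau^l=O(\eta)$ and
\[
w'/w=\tau^k+O(\eta)=O(\eta^{k/l}).
\]

Conversely, given a value $w>0$, take $\tau=\eta^{1/l}$, $z_j=wg_j(\tau)$, $z_j^*=(w^2-z_j^2)^{1/2}$ and $b_0=1/w$. Since $g_j(0)=0$, all the arguments of $G$ above are $(1+o(1))w$, and they satisfy $S^2=RT$. The last equation has error $\eta$. So we get a positive $\eta$-solution with $w'=\eta^{k/l}w$. Its new $a$-variables are $O(w)$ and its new $b$-variables are $O(1/w)$.

\textit{The system.} Take $\lfloor\beta\rfloor$ stages with $k=l=1$. If $\beta$ is not an integer, add one with $k/l=\beta-\lfloor\beta\rfloor$ and $l\leq q$. The first input is a variable $w_0$, and each output is the next input. If $w_*$ is the last output, add the equation $w_*b_*=1$, with a new variable $b_*$. Every $\eta$-solution has $\frac12\leq|w_*b_*|=O(\eta^\beta|w_0b_*|)$, which gives (1). The solution built from $w_0=1$ gives (2).
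\end{proof}

\begin{proposition}\label{P:rhyper}
Let $n=\log q+q/(q-p)$. There are $O(n)$ hyperplanes in a real space of dimension $O(n)$ which do norm retrieval with exponent $p/q$.
\end{proposition}

\begin{proof}
Take the system of Lemma~\ref{L:inv} for $\beta=p/(q-p)$, so that $\beta/(1+\beta)=p/q$. To $\RR^{d_1}\oplus\RR^{d_2}$ adjoin orthonormal basis vectors $e_j',f_j'$, two for each equation. We apply Lemma~\ref{L:rigid} to the pairs
\[
(e_j,f_j),\qquad(e_1+e_j,f_j'),\qquad(e_j',f_1+f_j).
\]
Each pair is orthogonal, and its members are nonzero because a positive solution exists.

For condition (1), we may replace $\rho$ by a positive upper bound and then pass to the limit. We may also assume that $|\theta|\geq L\rho$ for a large constant $L$. The numbers $u(e_1)v(e_j)$ and $v(e_1)u(e_j)$ have sum $X(e_1+e_j)-X(e_1)-X(e_j)=O(\rho)$ and product $X(e_1)X(e_j)=O(\rho^2)$. So both are $O(\rho)$. The same holds with $f$ in place of $e$. Also
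\[
u(e_j)v(f_j)+v(e_j)u(f_j)=\theta+O(\rho).
\]
Interchanging $u$ and $v$ does not change $X$, so we may assume $|u(e_1)v(f_1)|\geq|\theta|/3$. Then, for every $j$,
\[
v(e_j)u(f_j)=\frac{u(e_1)v(e_j)\cdot v(f_1)u(f_j)}{u(e_1)v(f_1)}=O(\rho^2/|\theta|)=O(\rho).
\]
Hence $u(e_j)v(f_j)=\theta+O(\rho)$. So the projections of $u$ onto $\RR^{d_1}$ and of $v/\theta$ onto $\RR^{d_2}$ form an $\eta$-solution with $\eta=C\rho/|\theta|$, which is small if $L$ is large. Since $u,v$ are bounded, Lemma~\ref{L:inv}(1) gives $\theta=O\big((\rho/|\theta|)^\beta\big)$. That is, $\theta=O(\rho^{p/q})$.

For (2), let $\eta=\theta^{1/\beta}$, and take $a,b$ from Lemma~\ref{L:inv}(2). Put
\[
u=a+\sum_j\frac{e_j'}{\ip{f_1+f_j,b}},\qquad
v=\theta b+\sum_j\frac{\theta f_j'}{\ip{e_1+e_j,a}}.
\]
By positivity, the coefficients in the two sums are at most $2\ip{e_1,a}$ and $2\theta\ip{f_1,b}$. So $u$ and $v$ are bounded. Substitution gives $\rho\leq\theta\eta=\theta^{q/p}$.
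\end{proof}

We can now state the main result.

\begin{theorem}\label{T:main}
Fix one of the following classes of families doing norm retrieval:
\begin{enumerate}
\item frames in complex spaces;
\item two dimensional subspaces of real spaces;
\item hyperplanes of complex spaces;
\item hyperplanes of real spaces.
\end{enumerate}
A number is the exponent of a family in the class if and only if it is a rational number in $(0,1]$. Moreover, let $p/q<1$ be in lowest terms. Then the least number of subspaces and the least dimension for which $p/q$ occurs both lie between positive absolute constant multiples of
\[
\log q\quad\mbox{in classes (1)--(3)},\qquad\qquad
\log q+\frac q{q-p}\quad\mbox{in class (4)}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{T:denominator}, every exponent is a rational in $(0,1]$, and $\min(M,N)\geq\log q/\log C_0$. In class (4), Theorem~\ref{T:gap} adds $\min(M,N)\geq q/(4(q-p))$. The exponent $1$ occurs in each class for coordinate subspaces. Propositions~\ref{P:frames}, \ref{P:chyper} and~\ref{P:rhyper} give the required families in classes (1), (3) and (4). Finally, as in~\cite{CC}, a complex line in $\CC^d$ is a real plane in $\RR^{2d}$ with the same orthogonal projection. So class (2) follows from class (1).
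\end{proof}

Among subspaces of a fixed dimension, real lines are the only exception.

\begin{corollary}
Fix the field and an integer $k\geq1$. The following are equivalent:
\begin{enumerate}
\item Every family of $k$-dimensional subspaces which does norm retrieval has exponent $1$.
\item Some rational number in $(0,1)$ is not the exponent of such a family.
\item The field is $\RR$ and $k=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{T:real} gives $(3)\Rightarrow(1)$, and $(1)\Rightarrow(2)$ is clear. Suppose that (3) fails. Take complex lines or real planes $W_i\subset\HH^N$ with a given exponent. Let $Z$ be a coordinate subspace of $\HH^{k+1}$ of dimension $k-\dim W_i$. In $\HH^N\oplus\HH^{k+1}$, take the subspaces $W_i\oplus Z$ and the $k+1$ coordinate hyperplanes of $\HH^{k+1}$. The latter determine the squared moduli of the last $k+1$ coordinates linearly. So the new family has the same exponent, and (2) fails.
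\end{proof}

\begin{corollary}
There are absolute constants $c,C,n_0>0$ such that the following holds. If $n=\min(M,N)\geq n_0$, then the least exponent of a family of at most $M$ subspaces doing norm retrieval in $\HH^N$ lies between $2^{-Cn}$ and $2^{-cn}$. The same holds for hyperplanes.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{T:denominator}. For the upper bound, use Propositions~\ref{P:chyper} and~\ref{P:rhyper} with $p=1$ and $q=\lceil2^{cn}\rceil$. By Lemma~\ref{L:rigid}, these constructions work in every larger dimension.
\end{proof}

\begin{remark}
One may prefer not to square the measurements. By homogeneity, a family with exponent $\alpha$ satisfies
\[
\big|\|x\|-\|y\|\big|\leq C\max_i\big|\|P_ix\|-\|P_iy\|\big|^\alpha,\qquad\|x\|,\|y\|\leq1.
\]
For Example~\ref{Ex:four} and the families constructed in this section, $\alpha$ is optimal in this inequality too. Indeed, along the pairs used to prove sharpness, $\|P_ix\|$ and $\|P_iy\|$ are either equal or bounded away from $0$. In Lemma~\ref{L:rigid} this is ensured by the large constant $A$.
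\end{remark}

\end{document}
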